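# The Exact Price of Mixing and Compression in Online Learning of Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional mean embedding (CME) of a Markov process can be learned from one trajectory by compressed operator-valued stochastic gradient descent (SGD). We determine, up to logarithms, the best worst-case error of this algorithm as a function of the trajectory length $n$, the mixing time $\tau$ and the compression budget, including when the target lies outside the hypothesis space. The lower bound holds for every deterministic choice of step-sizes in $[0,1/4]$, regularization parameters in $[0,1]$ and averaging weights. No monotonicity is assumed, so it covers all schemes that discard data. The last iterate attains the bound under one of two tunings: use every sample, or use about one sample per mixing time. The answer is not obtained by replacing $n$ with $n/\tau$. In one regime, polynomially long mixing times cost nothing. In another, the error is governed by $n/\sqrt\tau$, and every tuning is polynomially worse than a mini-batch variant.

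**Keywords:** Conditional mean embedding, Markovian sampling, Stochastic gradient descent, Lower bounds

## 1. Introduction

The CME represents a transition kernel as a Hilbert-space-valued regression function. Anonymous (2024) learns it by SGD along a trajectory, and limits the size of the iterate with a projection test adapted from Koppel et al. (2019). For a target of regularity $\beta$, the bound obtained there on the squared $L_2$ error cannot be tuned below order $(\tau/n)^{\beta/(\beta+3)}$. With independent samples and capacity exponent $p$, the minimax rate is $n^{-\beta/(\beta+p)}$ (Li et al., 2022). Hou et al. (2024) leave the tightness of such online guarantees open. We ask how much of the gap belongs to the analysis, and how much to the algorithm.

Kernel SGD is well understood for independent samples (Tarrès and Yao, 2014; Dieuleveut and Bach, 2016; Zhang et al., 2025). For Markovian samples, upper bounds appear in Smale and Zhou (2009) and Roy and Saminger-Platz (2024), and for batch estimators in Kachaiev et al. (2026). General Markovian gradient noise forces a factor $\tau$ in the variance (Bresler et al., 2020; Beznosikov et al., 2023; Sarkar et al., 2026). The noise in CME learning is, however, a martingale difference, and such noise can permit leading terms free of $\tau$ (Ziemann and Tu, 2022).

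The closest results concern finite dimensions. Bresler et al. (2020) show that constant-step SGD is suboptimal on Markovian data and analyze data dropping. Huo et al. (2023) and Lauand and Meyn (2024) identify a bias proportional to the step-size for constant and polynomial schedules. Kowshik et al. (2021) remove a related bias in linear system identification by replaying samples. To our knowledge, no earlier work identifies the best rate over all schedules jointly in $n$ and $\tau$.

### 1.1. Our Contributions

- We prove that the optimally tuned algorithm has worst-case squared $L_2$ error
$$
n^{-\frac{\beta}{\beta+p}}+\Big(\frac\tau n\Big)^{\beta}+\min\Big\{\Big(\frac{\tau}{n^2}\Big)^{\frac{\beta}{\beta+2}},\Big(\frac\tau n\Big)^{\frac{\beta}{\beta+p}}\Big\}+\delta^{\frac{2\beta}{\beta+1}}
$$
up to logarithms, where $\delta$ is the ratio of the compression budget to the step-size. Theorem 6 gives the result in the power norms as well.

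- The lower bound rests on a dichotomy for arbitrary schedules. Steps that are far apart waste samples and inflate the variance. Steps that are close together let the state record the same noise that the iterate has just absorbed, and SGD then mistakes that noise for signal. We construct chains for which this second effect can be computed at every time scale.

- We show that the third term is caused by the recursion and not by the data. A variant that freezes the iterate over blocks of samples removes it (Corollary 7).

## 2. RKHS Preliminaries

Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary Markov process on a standard Borel space, with transition kernel $P$ and marginal $\rho$. We observe $X_0,\dots,X_n$. Let $\phi_X,\phi_Y$ be measurable feature maps into separable RKHSs $\mathcal H_X,\mathcal H_Y$. Write
$$
\phi_t=\phi_X(X_t),\quad \psi_t=\phi_Y(X_{t+1}),\quad \mu(x)=\mathbb E[\psi_0\mid X_0=x],\quad C=\mathbb E[\phi_0\otimes\phi_0].
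$$
The function $\mu$ is the CME. Operator norms are Hilbert–Schmidt unless marked "op". The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

Let $(\sigma_i,f_i)$ be the positive eigenvalues and $L_2(\rho)$-orthonormal eigenfunctions of the integral operator of $\mathcal H_X$. The power norm of $g=\sum_i g_if_i$, with $g_i\in\mathcal H_Y$, is given by $\|g\|_\gamma^2=\sum_i\sigma_i^{-\gamma}\|g_i\|^2$. Fix $\beta\in(0,2]$, $p\in(0,1]$ and $\gamma\in[0,1]$ with $\gamma<\beta$, and integers $16\le\tau\le n$.

**Assumption 1** *(a) $\|\phi_X\|,\|\phi_Y\|\le1$ everywhere. (b) $\mu$ has an expansion as above, with $\|\mu\|_\beta\le1$. (c) $\operatorname{Tr}\,C(C+\lambda)^{-1}\le2\lambda^{-p}$ for all $\lambda>0$.*

The hard learning setting is $\beta<1$. Part (c) holds whenever $\operatorname{Tr}C^p\le2$.

**Assumption 2** *$\sup_{x,x'}\|P^\tau(x,\cdot)-P^\tau(x',\cdot)\|_{\rm TV}\le1/2$.*

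Let $\mathcal P_\tau$ be the class of triples $(P,\phi_X,\phi_Y)$ that satisfy both assumptions. Put $L=\lceil\log_2n\rceil$ and $b=6L\tau$. Then
$$
\sup_x\|P^b(x,\cdot)-\rho\|_{\rm TV}\le n^{-6}.\tag{1}
$$

## 3. Compressed Online Learning with Arbitrary Tuning

**Definition 1** *A tuning consists of deterministic step-sizes $\eta_t\in[0,1/4]$ and regularization parameters $\lambda_t\in[0,1]$ for $0\le t<n$, and a probability vector $\pi$ on $\{0,\dots,n\}$.*

Fix $\delta\in[0,1]$. Start with $U_0=0$ and an empty dictionary. At time $t$, compute
$$
\widetilde U_{t+1}=U_t-\eta_t\big((U_t\phi_t-\psi_t)\otimes\phi_t+\lambda_tU_t\big).\tag{2}
$$
Project $\widetilde U_{t+1}$ onto the span of the $\psi_i\otimes\phi_j$ with $i,j$ in the dictionary. If the projection error is at most $\varepsilon_t=\delta\eta_t$, let $U_{t+1}$ be the projection. Otherwise, add $t$ to the dictionary and let $U_{t+1}=\widetilde U_{t+1}$. The output is $\widehat\mu=\sum_T\pi_TU_T\phi_X(\cdot)$.

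Constant $\eta_t,\lambda_t$ with $\pi_n=1$ give Algorithm 1 of Anonymous (2024). Definition 1 also covers decaying and cyclic steps, warm-up, regularization paths, tail averaging and data dropping. We study
$$
\mathcal R(n,\tau,\delta)=\inf_{\text{tunings}}\ \sup_{\mathcal P_\tau}\ \mathbb E\|\widehat\mu-\mu\|_\gamma^2 .
$$

## 4. Convergence Analysis

### 4.1. Bounding the Error from Above

We use a constant regularizer $\lambda\in(0,1]$ and the step decay of Ge et al. (2019). For a stage length $m\ge1$, set
$$
N=(L+1)m,\qquad h=\frac{2L}{\lambda m},\qquad h_k=2^{-\lfloor k/m\rfloor}h\quad(0\le k<N).\tag{3}
$$
The first scheme takes $\eta_t=h_t$ for $t<N$ and returns $U_N$. Its guarantee is proved in Appendix B.1.

**Lemma 2** *If $N\le n$, $hb\le1/16$ and $\delta^2\le\lambda^{\beta+1}$, then on $\mathcal P_\tau$,*
$$
\mathbb E\|\widehat\mu-\mu\|_\gamma^2\lesssim\lambda^{-\gamma}\big(L^2\lambda^\beta+L^2h^2b+\lambda^{-p}/m\big).
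$$

Thus mixing enters the squared error through $h^2\tau$, whereas the bound of Anonymous (2024) contains $h\tau/\lambda^2$.

The second scheme cuts time into $N$ periods of length $B+b$. In period $k$, it processes the first $B$ samples with step-size $h_k/B$ and ignores the rest. Each of these $B$ gradients is evaluated at the iterate stored at the start of the period, and each step is followed by the compression test. The last iterate is returned. For $B=1$ this is data dropping, which is a tuning. For $B>1$ it is a mini-batch method, in the spirit of Ma et al. (2022), and is not a tuning. See Appendix B.2 for the proof of the next result.

**Lemma 3** *If $N(B+b)\le n$, $h\le1/16$ and $\delta^2\le\lambda^{\beta+1}$, then on $\mathcal P_\tau$,*
$$
\mathbb E\|\widehat\mu-\mu\|_\gamma^2\lesssim\lambda^{-\gamma}\big(L^2\lambda^\beta+\lambda^{-p}/(Bm)\big).
$$

### 4.2. Bounding the Error from Below

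Fix any tuning and a scale $\sigma\in(0,1/32]$. Write $S(I)=\sum_{t\in I}\eta_t$. The window that $U_T$ remembers in a direction of eigenvalue $\sigma$ is
$$
W_T=\Big\{0\le t<T:\ \sum_{t\le j<T}\eta_j(\lambda_j+\sigma)\le1\Big\}.
$$
Call $T$ *starved* if $\sigma S(W_T)\le1/8$. Call the tuning starved if such times have $\pi$-mass at least $1/2$.

Put $\ell_\star=\lfloor\tau/16\rfloor\ge\tau/32$. Partition $\{0,\dots,n-1\}$ from left to right into intervals $G$, called *groups*, each as long as possible subject to $|G|\le\ell_\star$ and $S(G)\le1$. Let $\pi_G=\pi\{T:G\subseteq W_T\}$, and define
$$
V=\sum_G\pi_G^2\sum_{t\in G}\eta_t^2,\qquad K=\sum_G\pi_G\sum_{j,t\in G,\ j<t}\eta_j\eta_t .
$$
A tuning that is not starved must make one of these large.

**Lemma 4** *If the tuning is not starved, then $V\gtrsim1/(n\sigma^2)$ and $V+K\gtrsim\min\{1/\sigma,\ \tau/(n\sigma^2)\}$.*

Each alternative is costly on some process.

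**Lemma 5** *Let $\delta<\sqrt\sigma/2$, and let $\mathcal E=\sigma^\gamma\sup_{\mathcal P_\tau}\mathbb E\|\widehat\mu-\mu\|_\gamma^2$ for the given tuning. Then:*

*(a) $\mathcal E\gtrsim\sigma^{2-p}V$;*

*(b) $\mathcal E\gtrsim\sigma^2K^2/\tau$;*

*(c) $\mathcal E\gtrsim\sigma^\beta$ if the tuning is starved or $\sigma\le\tau/(68n)$.*

Both lemmas are proved in Appendix C.

### 4.3. The Final Result

Define
$$
\Lambda_{\rm stat}=n^{-\frac1{\beta+p}},\quad\Lambda_{\rm mix}=\frac\tau n,\quad\Lambda_{\rm all}=\Big(\frac\tau{n^2}\Big)^{\frac1{\beta+2}},\quad\Lambda_{\rm drop}=\Big(\frac\tau n\Big)^{\frac1{\beta+p}},\quad\Lambda_{\rm cmp}=\delta^{\frac2{\beta+1}},
$$
$$
\Lambda=\max\big\{\Lambda_{\rm stat},\ \Lambda_{\rm mix},\ \min\{\Lambda_{\rm all},\Lambda_{\rm drop}\},\ \Lambda_{\rm cmp}\big\}.
$$

**Theorem 6** *(Exact rate over all tunings) For all $16\le\tau\le n$ and $\delta\in[0,1]$,*
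$$
\Lambda^{\beta-\gamma}\ \lesssim\ \mathcal R(n,\tau,\delta)\ \lesssim\ L^8\Lambda^{\beta-\gamma}.
$$
*The upper bound is attained by a last iterate.*

The proof is in Appendix D. Averaging and elaborate schedules therefore gain at most logarithmic factors over the two tunings of Section 4.1. The theorem also gives the right compression budget. If $\Lambda_0$ is the value of $\Lambda$ at $\delta=0$, then, up to logarithms, compression is harmless exactly when $\varepsilon_t/\eta_t\lesssim\Lambda_0^{(\beta+1)/2}$.

**Corollary 7** *The block scheme with $B=b$ has worst-case error $\lesssim L^8\max\{\Lambda_{\rm stat},\Lambda_{\rm mix},\Lambda_{\rm cmp}\}^{\beta-\gamma}$ for suitable parameters.*

## 5. Application to Learning Dynamical Systems

The Koopman operator acts on $g\in\mathcal H_Y$ by $\mathcal Kg=\langle g,\mu(\cdot)\rangle$. Hence $\|\widehat\mu-\mu\|_0$ is the Hilbert–Schmidt error of the learned Koopman operator from $\mathcal H_Y$ to $L_2(\rho)$. Metastable systems have long mixing times, so consider $\tau\asymp n^a$ with $0<a<1$, and let $\delta=0$.

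If $\beta+p\le1$, then $\Lambda=\tau/n$. If $\beta+p>1$, put
$$
a_0=\max\Big\{\frac{\beta+2p-2}{\beta+p},\frac{2-\beta-2p}{2-p}\Big\}\ \le\ a_1=\frac\beta{\beta+1}.
$$
Comparing exponents gives the following regimes.

| Regime | Order of $\Lambda$ | An optimal tuning |
|---|---|---|
| $a\le a_0$ and $\beta+2p\ge2$ | $n^{-1/(\beta+p)}$ | use every sample |
| $a\le a_0$ and $\beta+2p<2$ | $(\tau/n)^{1/(\beta+p)}$ | drop data |
| $a_0<a<a_1$ | $(\tau/n^2)^{1/(\beta+2)}$ | use every sample |
| $a\ge a_1$ | $\tau/n$ | use every sample |

In the first row, plain SGD attains the minimax rate for independent samples although $\tau$ grows polynomially. In the second and third rows, every tuning is polynomially worse than the scheme of Corollary 7. Dropping data improves the exponent only when the process mixes *quickly*.

For example, take $\beta=1$, $p=1/2$ and $\gamma=0$. Up to logarithms, $\mathcal R$ equals $\tau^{1/3}n^{-2/3}+\tau/n$. At $\tau=n^{1/3}$, the earlier guarantee is at best $n^{-1/6}$, the optimal tuning gives $n^{-5/9}$, and the block scheme gives $n^{-2/3}$.

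## 6. Conclusions

We have characterized compressed online CME learning in terms of trajectory length, mixing time and compression budget, up to a factor $O(\log^8n)$. The optimal tunings use knowledge of $n,\tau,\beta$ and $p$. The lower bound is a worst case over processes and pairs of kernels, and its instances use different input and output kernels. We do not know whether it persists for one prescribed kernel on both sides, or for step-sizes that depend on the data.

## References

Anonymous. Compressed online learning of conditional mean embedding. Submission to COLT, 2024.

F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*, 2013.

A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938, 2023.

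G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, and X. Wu. Least squares regression with Markovian data: Fundamental limits and algorithms. arXiv:2006.08916, 2020.

A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 2016.

R. Ge, S. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule. *NeurIPS*, 2019.

B. Hou, S. Sanjari, N. Dahlin, A. Koppel, and S. Bose. Nonparametric sparse online learning of the Koopman operator. arXiv:2405.07432, 2024 (revised version).

D. Huo, Y. Chen, and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. *SIGMETRICS*, 2023.

O. Kachaiev, S. Villa, and L. Rosasco. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.

A. Koppel, G. Warnell, E. Stump, and A. Ribeiro. Parsimonious online learning with kernels via sparse projections in function space. *JMLR*, 2019.

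S. Kowshik, D. Nagaraj, P. Jain, and P. Netrapalli. Streaming linear system identification with reverse experience replay. *NeurIPS*, 2021.

C. K. Lauand and S. Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834, 2024.

Z. Li, D. Meunier, M. Mollenhauer, and A. Gretton. Optimal rates for regularized conditional mean embedding learning. *NeurIPS*, 2022.

S. Ma, Z. Chen, Y. Zhou, K. Ji, and Y. Liang. Data sampling affects the complexity of online SGD over dependent data. *UAI*, 2022.

P. Roy and S. Saminger-Platz. Markov chain gradient descent in Hilbert spaces. arXiv:2410.08361, 2024.

D. Sarkar, A. Chakrabartty, and V. Aggarwal. High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence. arXiv:2606.26316, 2026.

S. Smale and D.-X. Zhou. Online learning with Markov sampling. *Analysis and Applications*, 2009.

R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*, 2019.

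P. Tarrès and Y. Yao. Online learning as stochastic approximation of regularization paths. *IEEE Transactions on Information Theory*, 2014.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 1994.

H. Zhang, W. Lin, Y. Liu, and C. Fang. Learning curves of stochastic gradient descent in kernel regression. arXiv:2505.22048, 2025.

I. Ziemann and S. Tu. Learning with little mixing. *NeurIPS*, 2022.

## Appendix A. An Error Decomposition

This appendix serves both Lemmas 2 and 3. Their hypotheses give $\lambda\ge1/n$, and hence $\lambda^\beta\ge n^{-2}$.

**Regularization.** Put $H=C+\lambda$, $U_\lambda=\mathbb E[\psi_0\otimes\phi_0]H^{-1}$ and $r(x)=\mu(x)-U_\lambda\phi_X(x)$. The coefficients of $r$ are those of $\mu$ multiplied by $\lambda/(\sigma_i+\lambda)$. Therefore
$$
\|r\|_\gamma^2\le\lambda^{\beta-\gamma},\qquad\mathbb E\|r(X_0)\|^2\le\lambda^\beta .
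$$
Also $\mathbb E[r(X_0)\otimes\phi_0]=\lambda U_\lambda$ and $\|U_\lambda\|\le1/\lambda$. Since $\sigma_i^{1-\gamma}\le\lambda^{-\gamma}(\sigma_i+\lambda)$, every $U$ satisfies
$$
\|U\phi_X-\mu\|_\gamma^2\le2\lambda^{-\gamma}\big(\|(U-U_\lambda)H^{1/2}\|^2+\lambda^\beta\big).\tag{4}
$$

**The recursion.** Let $\xi_t=\psi_t-\mu(X_t)$. Given $(X_j)_{j\le t}$, it has mean zero and second moment at most one. Index the iterates by blocks, where a block is a single sample in Lemma 2. Let $\widehat C_k$, $\Xi_k$ and $\zeta_k$ be the averages over block $k$ of
$$
\phi_t\otimes\phi_t,\qquad\xi_t\otimes\phi_t,\qquad r(X_t)\otimes\phi_t-\lambda U_\lambda,
$$
respectively. Then $\mathbb E\zeta_k=0$ and $\mathbb E\|\zeta_k\|^2\le\lambda^\beta$. Let $h_ke_k$ be the total compression error in block $k$, so that $\|e_k\|\le\delta$. Put $A_k=\widehat C_k+\lambda$, which satisfies $\lambda\preceq A_k\preceq2$, and define
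$$
\Delta_k=U_k-U_\lambda+U_\lambda(I-h_0A_0)\cdots(I-h_{k-1}A_{k-1}).
$$
Then $\Delta_0=0$ and
$$
\Delta_{k+1}=\Delta_k-h_k(\Delta_kA_k-\Xi_k-\zeta_k-e_k).\tag{5}
$$
From $\|U_{k+1}\|\le(1-h_k\lambda)\|U_k\|+2h_k$ we get $\|U_k\|\le2/\lambda$, and so $\|\Delta_k\|\le4n$. Moreover,
$$
\|(U_N-U_\lambda-\Delta_N)H^{1/2}\|^2\le2\lambda^{-2}e^{-2\lambda hm}\le2n^{-2}\le2\lambda^\beta.
$$
By (4), it remains to bound $\mathbb E\|\Delta_NH^{1/2}\|^2$.

**The filter.** Let $\Gamma_k=\prod_{k<j<N}(I-h_jH)$ and $\Theta_k=h_k\Gamma_kH^{1/2}$. Unrolling (5) gives
$$
\Delta_NH^{1/2}=\sum_{k<N}\big(\Xi_k+\zeta_k+e_k-\Delta_k(\widehat C_k-C)\big)\Theta_k.\tag{6}
$$
We claim that
$$
\|H^{1/2}\Theta_k\|_{\rm op}\le\frac1m,\qquad\|\Theta_k\|_{\rm op}^2\le\frac{h_k}m,\qquad\sum_k\operatorname{Tr}(C\Theta_k^2)\le\frac{2\lambda^{-p}}m.\tag{7}
$$
If $k$ precedes the last stage, then $\sum_{j>k}h_j\ge mh_k/2$, and the first bound follows from $xe^{-mx/2}\le1/m$. In the last stage, it follows from $2h_k\le1/n$. The second bound follows from the first and $0\preceq\Gamma_k\preceq I$. For the third, use $\Theta_k^2\preceq h_k\Gamma_k/m$, the telescoping bound $\sum_kh_k\Gamma_k\preceq H^{-1}$, and Assumption 1(c).

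In particular,
$$
\Big\|\sum_ke_k\Theta_k\Big\|^2\le(N/m)^2\delta^2/\lambda\lesssim L^2\lambda^\beta.\tag{8}
$$

## Appendix B. Proofs of Results in Section 4.1

### B.1. Proof of Lemma 2

As in Srikant and Ying (2019), we compare each iterate with one that is $b$ steps older. Let $\mathbb E_t$ denote conditioning on $(X_j)_{j\le t}$, and set $\Delta_t=0$ and $h_t=0$ for $t<0$. Define
$$
D_t=\Delta_t-\Delta_{t-b},\quad d_t=\mathbb E\|D_t\|^2,\quad a_t=\mathbb E\big[\|\Delta_t\phi_t\|^2+\lambda\|\Delta_t\|^2\big],\quad\mathcal A=\sum_{t<N}h_ta_t.
$$
Note that $\mathbb E\|\Delta_tA_t\|^2\le2a_t$.

*(Step 1: increments.)* The $\Xi_j$ are orthogonal in mean square. Applying Cauchy–Schwarz to the other terms of (5) gives
$$
d_t\le2h^2b+12hb\sum_{t-b\le j<t}h_j(a_j+\lambda^\beta).
$$
Hence
$$
\sum_{t<N}d_t\le2Nh^2b+12hb^2(\mathcal A+hN\lambda^\beta).\tag{9}
$$

*(Step 2: error along the trajectory.)* Expand $\mathbb E\|\Delta_{t+1}\|^2$ using (5). We have $\mathbb E\langle\Delta_t,\Delta_tA_t\rangle=a_t$ and $\mathbb E\langle\Delta_t,\Xi_t\rangle=0$. Young's inequality gives $2\mathbb E\langle\Delta_t,e_t\rangle\le a_t/2+2\lambda^\beta$. Since $\|\zeta_t\|\le3n$, (1) gives
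$$
2\mathbb E\langle\Delta_t,\zeta_t\rangle=2\mathbb E\langle D_t,\zeta_t\rangle+2\mathbb E\langle\Delta_{t-b},\mathbb E_{t-b}\zeta_t\rangle\le d_t+\lambda^\beta+O(n^{-4}).
$$
The quadratic term is at most $h_t^2(8a_t+12)$. As $h\le1/16$,
$$
\mathbb E\|\Delta_{t+1}\|^2-\mathbb E\|\Delta_t\|^2\le-h_ta_t+hd_t+O\big(h(\lambda^\beta+h)\big).
$$
Sum over $t$, insert (9), and use $12(hb)^2<1/2$ to absorb the multiple of $\mathcal A$. This proves the first bound below, and (9) then gives the second:
$$
\mathcal A\lesssim hN(\lambda^\beta+h),\qquad\frac1N\sum_{t<N}d_t\lesssim h^2b+\lambda^\beta.\tag{10}
$$

*(Step 3: the last iterate.)* By (7), $\mathbb E\|\sum_t\Xi_t\Theta_t\|^2\le2\lambda^{-p}/m$. The $e_t$ are covered by (8). For the remaining terms of (6), put $w_t=r(X_t)-\Delta_t\phi_t$ and write $\zeta_t-\Delta_t(\widehat C_t-C)=Z_t+M_t$, where
$$
Z_t=w_t\otimes\phi_t-\mathbb E_{t-b}[w_t\otimes\phi_t].
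$$
Along each residue class modulo $b$, the $Z_t$ are martingale differences, and $\mathbb E\|Z_t\|^2\le2\lambda^\beta+2a_t$. By (7) and (10),
$$
\mathbb E\Big\|\sum_tZ_t\Theta_t\Big\|^2\le\frac{2b}m(hN\lambda^\beta+\mathcal A)\lesssim L(\lambda^\beta+h^2b).
$$
By (1),
$$
M_t=\mathbb E_{t-b}[w_t\otimes\phi_t]-\lambda U_\lambda+\Delta_tC=D_tC-\mathbb E_{t-b}[(D_t\phi_t)\otimes\phi_t]+O(n^{-5}).
$$
Random vectors satisfy $\|\mathbb E[u\otimes v]\|^2\le\mathbb E\|u\|^2\,\|\mathbb E[v\otimes v]\|_{\rm op}$, by Cauchy–Schwarz in each coordinate of $u$. Apply this conditionally with $u=D_t\phi_t$ and $v=H^{-1/2}\phi_t$. Since $\mathbb E_{t-b}[\phi_t\otimes\phi_t]\preceq2H$ by (1), we obtain $\mathbb E\|M_tH^{-1/2}\|^2\lesssim d_t+n^{-9}$. By (7) and (10),
$$
\mathbb E\Big\|\sum_tM_t\Theta_t\Big\|^2\le\frac N{m^2}\sum_t\mathbb E\|M_tH^{-1/2}\|^2\lesssim L^2(h^2b+\lambda^\beta).
$$
Adding the four contributions proves the lemma. ∎

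### B.2. Proof of Lemma 3

We first pass to independent blocks, as in Yu (1994). The output is a function of $N$ blocks of $B+1$ states, separated by $b$ transitions. By (1), their joint law is within $n^{-5}$ in total variation of the law of independent stationary blocks. Since $\|\Delta_NH^{1/2}\|^2\lesssim n^2$, assuming independence changes its expectation by $O(n^{-3})$.

Write $\Delta_k=\Delta_k'+\Delta_k''$, where both parts solve (5) from zero, the first driven by $\Xi_k$ and the second by $\zeta_k+e_k$. Both are independent of block $k$, and both have expansions of the form (6).

For $\Delta'$ we use the covariance argument of Bach and Moulines (2013). The martingale property within a block gives $\mathbb E\Xi_k=0$ and $\mathbb E[\Xi_k^*\Xi_k]\preceq C/B$. Thus $\mathbb E\Delta_k'=0$, and the cross terms vanish in the recursion for $\Sigma_k=\mathbb E[\Delta_k'^*\Delta_k']$. If $\Sigma_k\preceq(h/B)I$, then
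$$
\Sigma_{k+1}\preceq\frac hB\,\mathbb E(I-h_kA_k)^2+\frac{h_k^2}BC\preceq\frac hB(I-h_kH+h_kC)\preceq\frac hBI.
$$
So this bound holds for all $k$. Since $\mathbb E(\widehat C_k-C)^2\preceq C$, the martingale differences $Z_k=\Xi_k-\Delta_k'(\widehat C_k-C)$ satisfy $\mathbb E[Z_k^*Z_k]\preceq4C/B$. By (7),
$$
\mathbb E\|\Delta_N'H^{1/2}\|^2\le8\lambda^{-p}/(Bm).
$$

For $\Delta''$, let $a_k=\mathbb E\|\Delta_k''H^{1/2}\|^2$. Now $\mathbb E\langle\Delta_k'',\zeta_k\rangle=0$, so
$$
\mathbb E\|\Delta_{k+1}''\|^2-\mathbb E\|\Delta_k''\|^2\le-2h_ka_k+h_k\big(\tfrac12a_k+2\lambda^\beta\big)+6h_k^2(a_k+\lambda^\beta)\le-h_ka_k+3h_k\lambda^\beta.
$$
Hence $\sum_kh_ka_k\le3hN\lambda^\beta$. The terms $\zeta_k-\Delta_k''(\widehat C_k-C)$ are martingale differences with second moment at most $2\lambda^\beta+2a_k$. By (7) and (8),
$$
\mathbb E\|\Delta_N''H^{1/2}\|^2\lesssim\frac1m\sum_kh_k(\lambda^\beta+a_k)+L^2\lambda^\beta\lesssim L^2\lambda^\beta.\qquad∎
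$$

## Appendix C. Proofs of Results in Section 4.2

### C.1. Proof of Lemma 4

At most two groups meet the interval $W_T$ without lying inside it. If $T$ is not starved, the groups inside $W_T$ therefore have total step mass at least $1/(8\sigma)-2\ge1/(16\sigma)$. Averaging over $\pi$ gives
$$
\sum_G\pi_GS(G)\ge\frac1{32\sigma}.\tag{11}
$$
Cauchy–Schwarz over the $n$ times yields $V\ge(32\sigma)^{-2}/n$.

Call $G$ heavy if $S(G)>3/4$, and light otherwise. As $\eta_t\le1/4$, a heavy group satisfies
$$
2\sum_{j<t\text{ in }G}\eta_j\eta_t\ge S(G)\big(S(G)-\tfrac14\big)\ge\tfrac12S(G).
$$
So if the heavy groups carry half of the sum in (11), then $K\gtrsim1/\sigma$.

Otherwise the light groups carry half. Every light group, except possibly the last, has $\ell_\star$ elements, so there are at most $33n/\tau$ of them. Since $\pi_G^2\le\pi_G$,
$$
V+2K\ge\sum_{G\text{ light}}\big(\pi_GS(G)\big)^2\ge\frac\tau{33n}\cdot\frac1{(64\sigma)^2}.\qquad∎
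$$

### C.2. Proof of Lemma 5

*(Step 1: removing compression.)* The instances below have scalar outputs and $\|\phi_X\|\ge\sqrt\sigma$. Attach to each state an independent tag, uniform on the signed unit coordinate vectors of $\mathbb R^{2n^2}$, and replace $\phi_Y$ by $\frac12(\phi_Y,\text{tag})$. The new instance lies in $\mathcal P_\tau$, and its CME is $(\mu/2,0)$.

With probability at least $1/2$, independently of the original process, the $n$ output tags use distinct coordinates. On this event, whenever $\eta_t>0$, the component of $\widetilde U_{t+1}$ along the new tag has norm $\eta_t\|\phi_t\|/2>\delta\eta_t$. That component is orthogonal to the span of the dictionary, so the sample is admitted and no compression error occurs. The first output coordinate of the iterate is then half of the uncompressed iterate on the original instance. At the cost of a factor $8$, we may therefore analyze (2) with $U_{t+1}=\widetilde U_{t+1}$.

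*(Step 2: part (a).)* Let $d=\lfloor\sigma^{-p}\rfloor$. Let $X_t=(s_t,y_t)$ be independent and uniform on $\{\pm1\}^d\times\{\pm1\}$, with $\phi_X=\sqrt\sigma s$ and $\phi_Y=y$. Then $\mu=0$ and $C=\sigma I_d$, and the instance lies in $\mathcal P_\tau$.

Put $z_T=\sqrt\sigma U_T\in\mathbb R^d$ and $\widehat z=\sum_T\pi_Tz_T$, so that $\sigma^\gamma\|\widehat\mu\|_\gamma^2=\|\widehat z\|^2$. Unrolling (2) and using independence gives, for $t<T$ and each coordinate $i$,
$$
\mathbb E[z_T^i\psi_ts_t^i]=\sigma\eta_t\prod_{t<j<T}\big(1-\eta_j(\lambda_j+\sigma)\big)\ge e^{-2}\sigma\eta_t\mathbf 1\{t\in W_T\}.
$$
Here and below we use $1-x\ge e^{-2x}$ on $[0,1/2]$. The expectation is zero for $t\ge T$. The variables $(\psi_ts_t^i)_t$ are orthonormal, so Bessel's inequality gives $\mathbb E(\widehat z^i)^2\ge e^{-4}\sigma^2V$. Summing over $i$ proves (a).

*(Step 3: a process that records its noise.)* Fix an integer $1\le\ell\le\ell_\star$, and put $q=1/(2\ell)$ and $\theta=\sigma^{\beta/2}/2$. A state is either $(\text{write},c,y)$ or $(\text{read},s,y)$, where $c\in\mathbb Z$ and $s,y\in\{\pm1\}$.

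A transition draws a label $y'\in\{\pm1\}$, with mean $0$ from a write state and mean $\theta s$ from a read state. Independently, the phase switches with probability $q$. The next state is given by the table, where $\operatorname{sign}(0)$ is a fair coin.

| Current state | No switch | Switch |
|---|---|---|
| $(\text{write},c,y)$ | $(\text{write},c+y',y')$ | $(\text{read},\operatorname{sign}(c+y'),y')$ |
| $(\text{read},s,y)$ | $(\text{read},s,y')$ | $(\text{write},0,y')$ |

Let $\phi_Y=y$. Let $\phi_X=(1/\sqrt2,0)$ in write states and $\phi_X=(1/\sqrt2,\sqrt\sigma s)$ in read states.

To check Assumption 2, run two copies independently until their phases agree, which has probability at least $q$ per step. Afterwards use common switches. Within two switches both counters are reset, and one more step makes the states equal. The mean coupling time is at most $3/q+1\le\tau/2$, and Markov's inequality applies.

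By symmetry, $C=\operatorname{diag}(1/2,\sigma/2)$. The eigenfunction for $\sigma/2$ is $\sqrt2\,s\mathbf 1_{\rm read}$, and $\mu=\theta s\mathbf 1_{\rm read}$. Thus $\|\mu\|_\beta^2=\frac12\theta^2(\sigma/2)^{-\beta}\le1$, and the instance lies in $\mathcal P_\tau$.

Write $U_T\phi_X=u_T+z_Ts\mathbf 1_{\rm read}$ with scalars $u_T,z_T$. By Jensen's inequality,
$$
\sigma^\gamma\,\mathbb E\|\widehat\mu-\mu\|_\gamma^2\ge\tfrac12D(\ell)^2,\qquad D(\ell):=\sum_T\pi_T(\theta-\mathbb Ez_T).\tag{12}
$$

*(Step 4: the mean dynamics.)* Fix $T$, and set $\eta_t=0$ outside $[0,T)$. Let $\mathbb E'$ denote conditioning on the whole phase sequence. Time splits into alternating write and read intervals. A cycle is a write interval $J$ together with the next read interval $I$. Given the phases, different cycles have independent labels.

The sign $s$ used in $I$ is the majority of $(\psi_t)_{t\in J}$. It is symmetric and independent of earlier cycles. By Khintchine's inequality,
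$$
\mathbb E'[\psi_ts]=\frac1{|J|}\,\mathbb E'\Big|\sum_{j\in J}\psi_j\Big|\ge\frac1{2\sqrt{|J|}}\qquad(t\in J).
$$
On $J$ we have $u_{t+1}=(1-\eta_t(\lambda_t+\frac12))u_t+\frac12\eta_t\psi_t$. Let $\chi_I=\mathbb E'[su]$, with $u$ evaluated at the start of $I$. Then
$$
\chi_I\ge\frac1{4\sqrt{|J|}}\sum_{t\in J}\eta_t\prod_{j\in J,\,j>t}\big(1-\tfrac32\eta_j\big)\ge\frac{1-e^{-S(J)}}{6\sqrt{|J|}}\ge\frac{\min\{1,S(J)\}}{12\sqrt{|J|}}.\tag{13}
$$

On $I$ the feature is a fixed vector $\phi$, with $\|\phi\|^2=\nu:=\frac12+\sigma$. Define
$$
F_I=\prod_{t\in I}(1-\eta_t\lambda_t),\quad Q_I=\prod_{t\in I}\big(1-\eta_t(\lambda_t+\nu)\big),\quad\alpha_I=\frac\sigma\nu(F_I-Q_I),\quad R_I=F_I-\alpha_I.
$$
Over $I$, the homogeneous part of (2) multiplies the component of $U$ along $\phi$ by $Q_I$ and the orthogonal component by $F_I$. Let $Q_{I,t}$ be the part of the product $Q_I$ over times after $t$. Then
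$$
z_{\rm end}=R_Iz_{\rm start}-\alpha_I\,s\,u_{\rm start}+\sigma\sum_{t\in I}\eta_tQ_{I,t}\,\psi_ts .
$$
Here $\mathbb E'[\psi_ts]=\theta$. Telescoping gives
$$
\sigma\sum_{t\in I}\eta_tQ_{I,t}\le\frac\sigma\nu(1-Q_I)\le\alpha_I+\tfrac12(1-F_I).
$$
Therefore
$$
\theta-\mathbb E'z_{\rm end}\ge R_I(\theta-\mathbb E'z_{\rm start})+\alpha_I\chi_I+\tfrac\theta2(1-F_I).
$$
A write interval multiplies $z$ by $F_I$, so it obeys the same inequality with $\alpha_I=\chi_I=0$ and $R_I=F_I$.

The nonnegative weights $R_I$, $\alpha_I$ and $1-F_I$ sum to one. Put $\Omega_I=\alpha_I\prod_{I'\text{ after }I}R_{I'}$. Iterating from $z_0=0$ gives $\sum_I\Omega_I\le1$ and
$$
\theta-\mathbb E'z_T\ge\frac\theta2\Big(1-\sum_I\Omega_I\Big)+\sum_I\Omega_I\chi_I.\tag{14}
$$
Both terms are nonnegative for every $T$, so averaging cannot cancel them.

We also need estimates on the weights. For a read interval,
$$
F_I(1-e^{-\nu S(I)})\le F_I-Q_I\le\min\{1,\nu S(I)\},
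$$
and the arithmetic–geometric mean inequality gives $R_I\ge F_I^{1-\sigma/\nu}Q_I^{\sigma/\nu}$. Consequently,
$$
\tfrac\sigma2F_I\min\{1,S(I)\}\le\alpha_I\le\sigma\min\{2,S(I)\},\qquad F_I\ge R_I\ge e^{-2\sum_{t\in I}\eta_t(\lambda_t+\sigma)}.\tag{15}
$$
All of these except the lower bound on $\alpha_I$ also hold for write intervals.

*(Step 5: part (c).)* Take $\ell=\ell_\star$. The expected number of intervals that meet $[0,n)$ is at most $1+nq\le17n/\tau$, and each has $\Omega_I\le2\sigma$. If $\sigma\le\tau/(68n)$, then $\mathbb E\sum_I\Omega_I\le1/2$, and (14) gives $D(\ell)\ge\theta/4$.

Next let $T\ge1$ be starved. By (15), the intervals that meet $W_T$ have total weight at most $\sigma S(W_T)+2\sigma\le3/16$. If $0\in W_T$, the earlier intervals have weight zero. Otherwise, maximality of $W_T$ gives $\sum_{t\in W_T}\eta_t(\lambda_t+\sigma)>5/8$, and hence $\sum_{t\in W_T}\eta_t\lambda_t\ge1/2$. The earlier intervals then have total weight at most
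$$
\prod_{I\cap W_T\ne\emptyset}R_I\le\prod_{t\in W_T}(1-\eta_t\lambda_t)\le e^{-1/2}.
$$
In either case $\sum_I\Omega_I\le4/5$, so $\theta-\mathbb Ez_T\ge\theta/10$. This also holds for $T=0$. A starved tuning therefore has $D(\ell)\ge\theta/20$. Now (12) proves (c).

*(Step 6: part (b).)* Suppose that a read interval $I$ starts inside a group $G\subseteq W_T$, and let $J$ be the preceding write interval. By (15) and the definition of $W_T$, we have $\Omega_I\ge\frac12e^{-2}\sigma\min\{1,S(I)\}$. Since $S(G)\le1$, (13) yields
$$
\Omega_I\chi_I\gtrsim\frac\sigma{\sqrt{|J|}}\sum_{j\in J\cap G}\ \sum_{t\in I\cap G}\eta_j\eta_t.\tag{16}
$$
Take $j<t$ in $G$ with $\ell\le t-j<2\ell$, and consider three independent events:

- Time $j$ is a write time. This has probability $1/2$.
- A switch occurs in the $\ell$ transitions leading up to time $j$. This has probability at least $1-e^{-1/2}$.
- Exactly one switch occurs between times $j$ and $t$. This has probability $(t-j)q(1-q)^{t-j-1}\ge1/(2e)$.

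On their intersection, the pair $(j,t)$ appears in (16) for a cycle with $|J|\le3\ell$. Let $K_\ell$ be the part of $K$ that comes from pairs with $\ell\le t-j<2\ell$. Taking expectations in (14) and averaging over $\pi$ gives
$$
D(\ell)\gtrsim\sigma K_\ell/\sqrt\ell.
$$
Over the powers of two $\ell\le\ell_\star$, we have $\sum_\ell K_\ell=K$ and $\sum_\ell\sqrt\ell\le\sqrt\tau$. Hence some $\ell$ satisfies $D(\ell)\gtrsim\sigma K/\sqrt\tau$, and (12) proves (b). ∎

## Appendix D. Proofs of Theorem 6 and Corollary 7

**Upper bounds.** Let $\Lambda_\circ=\max\{\Lambda_{\rm stat},\Lambda_{\rm mix},\Lambda_{\rm cmp}\}$. For a number $\Lambda'\ge\Lambda_\circ$ chosen below, set $\lambda=c_0L^3\Lambda'$, where $c_0$ is a large absolute constant. We show that the error is $\lesssim L^2\lambda^{\beta-\gamma}\lesssim L^8\Lambda'^{\,\beta-\gamma}$.

If $\lambda>1$, zero step-sizes suffice, because $\|\mu\|_\gamma\le1$. So assume $\lambda\le1$, and note that $\delta^2\le\lambda^{\beta+1}$.

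For the first scheme, take $\Lambda'=\max\{\Lambda_\circ,\Lambda_{\rm all}\}$ and $m=\lfloor n/(L+1)\rfloor$. Then $h\lesssim L^2/(\lambda n)$, so $hb\lesssim1/c_0$ and Lemma 2 applies. Its terms satisfy
$$
h^2b\lesssim\frac{L^5\tau}{(\lambda n)^2}\lesssim\lambda^\beta,\qquad\frac{\lambda^{-p}}m\lesssim L\lambda^\beta .
$$

For the block scheme with $B\in\{1,b\}$, take $m=\lfloor n/((L+1)(B+b))\rfloor$. Since $c_0L^3\tau/n\le\lambda\le1$, we have $m\gtrsim n/(L^2\tau)$ and $h\lesssim1/c_0$, so Lemma 3 applies.

- For $B=1$, take $\Lambda'=\max\{\Lambda_\circ,\Lambda_{\rm drop}\}$. Then $\lambda^{-p}/m\lesssim L^2\lambda^\beta$. The better of this tuning and the first scheme gives the upper bound of Theorem 6.
- For $B=b$, take $\Lambda'=\Lambda_\circ$. Then $\lambda^{-p}/(Bm)\lesssim L\lambda^{-p}/n\le L\lambda^\beta$. This proves Corollary 7.

**Lower bound.** Fix a tuning. Let $\Lambda_0\le1$ be the value of $\Lambda$ at $\delta=0$, and put $\sigma=\Lambda_0/68$.

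Suppose first that $\Lambda_{\rm cmp}\ge\sigma/4$, so that $\Lambda_{\rm cmp}\gtrsim\Lambda$. Let $X_t$ be independent and uniform on two states, whose input features are orthogonal with squared norm $\Lambda_{\rm cmp}$. Let $\phi_Y\equiv\frac12\Lambda_{\rm cmp}^{\beta/2}$. Both eigenvalues equal $\Lambda_{\rm cmp}/2$, and the instance lies in $\mathcal P_\tau$. From $U_t=0$, the proposed update has norm $\delta\eta_t/2$ and is discarded. Thus $\widehat\mu=0$, and the error is
$$
\|\mu\|_\gamma^2\ge\tfrac14\Lambda_{\rm cmp}^{\beta-\gamma}\gtrsim\Lambda^{\beta-\gamma}.
$$

Otherwise $\Lambda=\Lambda_0$ and $\delta^2\le\Lambda_{\rm cmp}<\sigma/4$. Lemma 5 applies, and it suffices to prove $\mathcal E\gtrsim\sigma^\beta$. Lemma 5(c) does so if the tuning is starved or $\Lambda_0=\Lambda_{\rm mix}$. In the remaining cases, Lemma 4 is available.

If $\Lambda_0=\Lambda_{\rm stat}$, then Lemmas 4 and 5(a) give $\mathcal E\gtrsim\sigma^{-p}/n\ge\sigma^\beta$.

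If $\Lambda_0=\min\{\Lambda_{\rm all},\Lambda_{\rm drop}\}$, then $\sigma\ge\tau/(68n)$, and Lemma 4 gives $\max\{V,K\}\gtrsim\tau/(n\sigma^2)$. By Lemma 5(a) and (b),
$$
\mathcal E\gtrsim\min\Big\{\frac{\tau}{n\sigma^p},\ \frac{\tau}{n^2\sigma^2}\Big\}\ge\sigma^\beta,
$$
where the last step uses $\sigma\le\Lambda_{\rm drop}$ and $\sigma\le\Lambda_{\rm all}$. ∎
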